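\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,natbib,times,hyperref}
\usepackage[margin=1.08in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assu}{Assumption}
\newtheorem{claim}{Claim}

\title{\textbf{Minimax Small-Loss Regret for Adversarial Linear Contextual Bandits with Graph-Structured Side Observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

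\begin{document}
\maketitle

\begin{abstract}
\citet{wang} introduced adversarial linear contextual bandits with a feedback graph and an extra observation oracle, and left open both a tight lower bound and a small-loss bound. We answer the two questions together. For every fixed undirected graph on $K$ actions, every horizon $T$, and every bound $L$ on the loss of the best policy, we determine the minimax regret up to polylogarithmic factors, provided that the context dimension $d$ is at least a constant times $\log K$. The answer is not a function of the independence number $\alpha$. For $T\ge4d\alpha^3$ and $L\ge dK$ it is $\widetilde\Theta(\sqrt{\alpha_{T/L}\,dL})$, where $\alpha_k$ is, within a factor of two, the size of the largest induced subgraph of maximum degree at most $k$. A second degree constraint gives the rate for all other $T$ and $L$. In particular, the rate $\sqrt{\alpha L}$ of graphical bandits does not survive the addition of contexts: when $L\le T/K$ and $T\ge dK^2$, observing every action is no better than observing one, up to logarithms. The upper bound holds for any known context distribution, against a nonoblivious adversary, and without knowledge of $L$. On disjoint unions of cliques it also holds without the oracle.
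\end{abstract}

\section{Introduction}
\label{sec:intro}
Two kinds of side information can make a multi-armed bandit problem easier. A \emph{context} indicates which actions are likely to be good in the current round, and a \emph{feedback graph} reveals losses of actions that were not played. \citet{wang} combined the two in a model with $K$ actions, i.i.d.\ contexts in $\R^d$, and adversarial linear losses. Their aim was regret of order $\sqrt{\alpha dT}$, in which the independence number $\alpha$ of the graph replaces $K$. They closed with two questions: a tight lower bound, and a bound that scales with the loss $L$ of the best policy.

Small losses are particularly natural in this model. Consider promotions in a social network. No single offer suits every user, so every fixed action has a large loss. A policy that matches offers to users may nevertheless fail only rarely. Without contexts, \citet{zhang26} recently obtained regret $\tO(\sqrt{\alpha L}+\alpha)$, which suggests $\tO(\sqrt{\alpha dL}+\alpha d)$ as the contextual rate.

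This guess is false, even for the complete graph. An action is played on contexts that suit it, where its loss has variance about $L/T$. It is observed from the side on other contexts, where its loss can have constant variance. One direct observation is therefore worth about $k=T/L$ side observations, and an action gains nothing from having fewer than $k$ comparably popular neighbors. Sets of maximum degree $k$ thus take over the role of independent sets. We prove that this effect, together with the cost of deliberate exploration, determines the regret. Our contributions are as follows.
\begin{itemize}
\item We define an explicit quantity $\rho=\rho(G,d,T,L)$ and show that the minimax regret lies between $c\rho$ and $C\rho\log^5(KT)$. This holds for every fixed undirected graph $G$, all $T$ and $L$, and all $d\ge500\log K$. For $T\ge4d\alpha^3$ and $L\ge dK$, we have $\rho=\sqrt{\alpha_{T/L}\,dL}$.
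\item The upper bound is attained by a new algorithm, \texttt{FTRL-LGC-P}, which decides online which actions to estimate from their own plays. Its guarantee holds for all $d$ and does not depend on the conditioning of the contexts. A second algorithm, \texttt{FTRL-LGC-C}, attains the same rate on disjoint unions of cliques with no extra observations.
\item The lower bound loses no logarithmic factor and uses only i.i.d.\ losses. It shows that the regret can be of order $\sqrt{dT}$ even when all losses are observed and some policy has loss zero.
\end{itemize}

Section~\ref{sec:rw} reviews earlier work, and Section~\ref{sec:setting} defines the model and $\rho$. Sections~\ref{sec:p} and~\ref{sec:c} present the algorithms, Section~\ref{sec:lb} gives the lower bound and examples, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

\textbf{Notation.} $\|\cdot\|$ is the Euclidean norm. For $z\in\R^V$ and $S\subseteq V$, we write $z(S)=\sum_{i\in S}z_i$, and $\one_S$ is the indicator vector of $S$. The symbol $\asymp$ hides absolute constants, and a tilde over $\mO$ or $\Theta$ hides powers of $\log(KT)$.

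\section{Related work}
\label{sec:rw}
\textbf{Contextual bandits:} \citet{neu} introduced adversarial linear losses with i.i.d.\ contexts and obtained regret $\tO(\sqrt{KdT})$. \citet{olk} proved small-loss bounds with leading term $K\sqrt{dL}$, efficiently for log-concave contexts and, through the algorithm of \citet{myga}, inefficiently in general. \citet{erven} removed log-concavity from the efficient result at some cost in the rate. These results do not use side observations.

\textbf{Graphical bandits:} For long horizons the minimax regret is $\widetilde\Theta(\sqrt{\alpha T})$ \citep{mannor,alon}. \citet{kocak} treated all horizons, where it can pay to play a bad action for the sake of what it reveals. The same effect is responsible for our second degree constraint. Small-loss bounds were developed by \citet{lyk} and \citet{lee}, and \citet{zhang26} reached $\tO(\sqrt{\alpha L}+\alpha)$ for fixed strongly observable graphs.

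\textbf{Graphical contextual bandits:} The closest work is \citet{wang}, whose bounds are in terms of $T$. \citet{singh} studied gap-dependent regret with stochastic linear losses. \citet{zhang23} reduced graph feedback to online regression under realizability. With one parameter vector per action, their regression problem has $Kd$ parameters. \citet{wen} showed that contexts can move the relevant parameter of a directed graph from $\alpha$ to the maximum acyclic subgraph number. Those two numbers coincide for undirected graphs, so the effect found here is a different one. We know of no earlier small-loss bound that uses the graph in the model of \citet{wang}.

\section{Preliminaries}
\label{sec:setting}
Let $G=(V,\mathcal E)$ be a fixed, known, simple undirected graph on $K\ge2$ actions, with independence number $\alpha$. Write $N(i)$ for the neighbors of $i$, and $N[i]=N(i)\cup\{i\}$. In each of $T\ge2$ rounds, the adversary chooses vectors $\theta_{i,t}\in\R^d$, which define losses $\ell_t(x,i)=\ip{x}{\theta_{i,t}}$. The agent sees a context $X_t$, plays $I_t$, suffers $\ell_t(X_t,I_t)$, and observes $\ell_t(X_t,i)$ for $i\in N[I_t]$. We adopt the three assumptions of \citet{wang}, with nonnegative losses as is usual for small-loss bounds.

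\begin{assu}[i.i.d.\ contexts]
Each $X_t$ has a known law $\mD$ and is independent of the past and of the current loss vectors. The law $\mD$ has bounded support that spans $\R^d$.
\end{assu}
\begin{assu}[extra observation oracle]
\label{as:oracle}
After playing, the agent also receives an independent $\tilde X_t\sim\mD$ and the losses $\ell_t(\tilde X_t,i)$ for $i\in N[I_t]$.
\end{assu}
\begin{assu}[nonoblivious adversary]
The vectors $\theta_{i,t}$ may be random and may depend on all earlier rounds. They satisfy $\ell_t(x,i)\in[0,1]$ on the support of $\mD$.
\end{assu}

We write $\E_t$ for expectation given everything that precedes the draw of $X_t$, including $\ell_t$, and $\E_X$ for integration over a fresh $X\sim\mD$. The loss of the best policy and the regret are
\[
L^*_T=\min_{\pi^*:\R^d\to V}\E\sum_{t=1}^T\ell_t(X_t,\pi^*(X_t)),\qquad
\mR_T=\E\sum_{t=1}^T\ell_t(X_t,I_t)-L_T^* .
\]
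For $L\in[0,T]$, the minimax small-loss regret is $\mR^*(G,d,T,L)=\sup_{\mD}\inf_{\text{agent}}\sup\mR_T$, where the inner supremum is over adversaries with $L_T^*\le L$.

\begin{definition}[Relaxed independence number]
Let $e(z)=\sum_{\{i,j\}\in\mathcal E}z_iz_j$. For $k,m>0$, define
\[
\alpha(k,m)=\max\Big\{z(V)-\frac{e(z)}{k}\ :\ z\in[0,1]^V,\ z(N(v))\le m\text{ for all }v\in V\Big\},
\qquad \alpha_k=\alpha(k,\infty).
\]
\end{definition}

\begin{remark}
\label{rem:alpha}
\normalfont The function $\alpha(k,m)$ is nondecreasing in both arguments, and is at least $1$ if $m\ge1$. Dividing $z$ by $c$ shows that
\begin{equation}
\label{eq:scale}
\alpha(ck,cm)\le c\,\alpha(k,m)\qquad(c\ge1).
\end{equation}
The objective is multilinear, so $\alpha_k$ is attained at some $\one_U$. This $U$ induces maximum degree at most $k$, since deleting a vertex of larger degree would raise the objective. Conversely, any set $S$ of maximum degree at most $k$ has value at least $|S|/2$. So $\alpha_k$ is within a factor of two of the largest size of such a set, a parameter that goes back to \citet{fink}. Deleting one endpoint of each edge gives $\alpha_1=\alpha$, and hence $\alpha_k\le\min\{K,k\alpha\}$.
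\end{remark}

\begin{definition}[Critical regret]
\label{def:rho}
For $r\in(0,T]$, let
\[
L_r=\max\{L,r\},\qquad k_r=\frac{T}{L_r},\qquad m_r=\frac{k_rT}{r},\qquad s_r=\frac{r^2}{dL_r}.
\]
The \textbf{critical regret} is $\rho=\rho(G,d,T,L)=\sup\{r\in(0,T]:s_r\le\alpha(k_r,m_r)\}$.
\end{definition}

Note that $m_r\ge k_r\ge1$. As $r$ grows, $s_r$ increases and $\alpha(k_r,m_r)$ does not. Hence the defining inequality holds for $r<\rho$ and fails for $\rho<r\le T$. It holds at $r=1$, so $\rho\ge1$.

\begin{remark}
\normalfont An agent aiming at regret $r$ can afford to learn $s_r$ actions from their own plays. A set of actions must be learned in this way if two conditions hold. Its members, which are played for $T$ rounds in total, have at most $k_r$ neighbors in the set. All other actions, which the adversary can make too costly to play more than $r$ times, have at most $k_rT/r$ neighbors in it.
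\end{remark}

\section{The \texttt{FTRL-LGC-P} algorithm}
\label{sec:p}
The name stands for ``\textbf{F}ollow \textbf{T}he \textbf{R}egularized \textbf{L}eader for \textbf{L}inear \textbf{G}raphical \textbf{C}ontextual bandits with \textbf{P}romotion''. Well-observed actions are estimated through the oracle. An action that is played often but is poorly observed is \emph{promoted}: it receives its own regularizer, and is afterwards estimated from its own plays. The proofs for this section are in Appendix~\ref{app:p}.

Fix $L$ and a target $r$ with $\rho<r\le T/6$. Write $k,m,s$ for $k_r,m_r,s_r$, so that $s\ge\alpha(k,m)\ge1$. Set
\[
\varepsilon=\frac1{2KT},\quad \lambda=\log\frac1\varepsilon>2,\quad \gamma=\frac rT,\quad \eta=\frac{r}{32\lambda L_r},\quad \delta=\frac1{\lceil16Kd\lambda/\varepsilon^3\rceil}.
\]
Then $\gamma m=k$, $sd/\eta=32\lambda r$, and $d\le r$. Let $\mP$ be the set of randomized policies with $\pi(i|x)\ge\varepsilon$ for all $i$ and $x$. For a function $f(x,i)$, write $\ip f\pi=\E_X\sum_i\pi(i|X)f(X,i)$.

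The algorithm has three ingredients. The first is the regularizer of a promoted action. The function $h(p)=p(\lambda+\log(1/p))$ is concave and increasing on $[\varepsilon,1]$, where it satisfies $\lambda p\le h(p)\le2\lambda p$. Define
\begin{equation}
\label{eq:phi}
\Phi_i(\pi)=\min_{A\succ0}\big\{\E_X\big[h(\pi(i|X))\,\|AX\|\big]-\log\det A\big\}-c_0,
\end{equation}
where $c_0$ is the value of the minimum when $\pi(i|\cdot)\equiv\varepsilon$. Below, ratios with denominator $\|Ax\|$ are zero at $x=0$.

\begin{claim}
\label{cl:lewis}
On $\mP$, the function $\Phi_i$ is concave with values in $[0,d\lambda]$. The minimizer $A_i=A_i(\pi)$ in Eq.~\eqref{eq:phi} is unique, lies in a compact set of positive definite matrices that does not depend on $\pi$, and satisfies
\begin{equation}
\label{eq:lewis}
\E_X\Big[h(\pi(i|X))\frac{(A_iX)(A_iX)^\top}{\|A_iX\|}\Big]=I .
\end{equation}
\end{claim}

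The second ingredient is a bounded replacement for the usual kernel $x^\top(\E_X XX^\top)^{-1}x'$.

\begin{claim}
\label{cl:kernel}
For any boundedly supported law of $X$ on $\R^d$, there are a bounded function $\omega\ge2$ with $\E_X\omega(X)\le33d\lambda$, a set $\mN$ of probability at most $d/T$, and a kernel $\kappa$ such that, for all $x$ and $x'$,
\[
|\kappa(x,x')|\le\omega(x),\qquad \E_X\kappa(x,X)^2\le\omega(x),\qquad \E_X[\kappa(x,X)X]=x\,\ind\{x\notin\mN\}.
\]
\end{claim}

Unless stated otherwise, $\omega$, $\mN$ and $\kappa$ refer to $\mD$. The third ingredient is a pair of exploration distributions.

\begin{claim}
\label{cl:explore}
(i) There are a set $U_0$ with $|U_0|\le2s$ and a distribution $\nu_0$ on $V$ such that $\nu_0(N[i])\ge k/(2\lambda s)$ for all $i\notin U_0$.
(ii) For each distribution $p$ on $V$ with all $p_i\ge\varepsilon$, there is a distribution $\nu_1$ on $V$ such that
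\[
\sum_{i\in V}\min\Big\{1,\frac{kp_i}{p(N[i])+\gamma\nu_1(N[i])}\Big\}\le8\lambda s .
\]
\end{claim}

Each action $i$ has a promotion variable $z_i\in[0,1]$ and a bonus $a_i\ge0$. Let $H$ be the Shannon entropy and let $p_i(\pi)=\E_X\pi(i|X)$. In round $t$, the objective is $F(\pi)=\Psi(\pi)-\eta\sum_{t'<t}\ip{\hat\ell_{t'}}{\pi}$, where
\begin{equation}
\label{eq:psi}
\Psi(\pi)=s\,\E_X\big[\omega(X)H(\pi(\cdot|X))\big]+\sum_{i\in V}z_i\Phi_i(\pi)+d\lambda\sum_{i\in V}(1-z_i)a_i\,p_i(\pi)\ \ge0 .
\end{equation}

\begin{algorithm}[htb]
\caption{\texttt{FTRL-LGC-P}}
\label{alg:p}
\textbf{Input:} $G$, $\mD$, $T$, $L$, and $r$. Initialize $z=\one_{U_0}$ and $a=0$.\\
\textbf{Maintain:} the maximizer $\pi$ of the current $F$ over $\mP$, the marginals $p_i=p_i(\pi)$ and $q_i=p(N[i])$, and the distribution $\nu_2(v)\propto\exp\big(z(N[v]\setminus U_0)/m\big)$.\\
\textbf{For} $t=1,\dots,T$, \textbf{do:}
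\begin{enumerate}
\item While some $i$ has $z_i<1$, $q_i<kp_i$, and $\nu_2(N[i])<m/(16\lambda s)$, make a \emph{promotion step} at $i$: add $\delta$ to $z_i$, add $\delta/(kp_i)$ to $a_j$ for every $j\in N(i)$, and then recompute $\pi,p,q,\nu_2$.
\item Set $\pi_t=\pi$ and $A_i=A_i(\pi_t)$, and take $\nu_1$ from Claim~\ref{cl:explore}. Observe $X_t$ and draw $I_t$ from
\[
\tilde\pi_t(\cdot|X_t)=(1-3\gamma)\pi_t(\cdot|X_t)+\gamma(\nu_0+\nu_1+\nu_2).
\]
\item Receive the feedback. With $\tilde q_i=\E_X\tilde\pi_t(N[i]\,|X)$, set
\begin{equation}
\label{eq:est}
\hat\ell_t(x,i)=
\begin{cases}
\ind\{I_t=i\}\dfrac{h(\pi_t(i|X_t))}{\tilde\pi_t(i|X_t)}\dfrac{\ip{A_ix}{A_iX_t}}{\|A_iX_t\|}\,\ell_t(X_t,i)&\text{if }z_i=1,\\[3mm]
\dfrac{\ind\{I_t\in N[i]\}}{\tilde q_i}\,\kappa(x,\tilde X_t)\,\ell_t(\tilde X_t,i)&\text{if }z_i<1.
\end{cases}
\end{equation}
\end{enumerate}
\textbf{End For}
\end{algorithm}

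Algorithm~\ref{alg:p} gives the details. Since $1/\delta$ is an integer, $z$ stays in $[0,1]^V$, and there are at most $K/\delta$ promotion steps in the whole run.

\subsection{Regret analysis for \texttt{FTRL-LGC-P}}
The following theorem does not assume $L_T^*\le L$.

\begin{theorem}
\label{thm:upper}
Let $\rho<r\le T/6$. For every policy $\pi^*$ and every stopping time $\tau\le T$, \textup{\texttt{FTRL-LGC-P}} satisfies
\begin{equation}
\label{eq:upper}
\E\sum_{t=1}^\tau\big(\ell_t(X_t,I_t)-\ell_t(X_t,\pi^*(X_t))\big)\le2600\lambda^5r+\frac{r}{2L_r}\,\E\sum_{t=1}^\tau\ell_t(X_t,I_t).
\end{equation}
\end{theorem}

The proof rests on two lemmas. The first describes the curvature of $F$. Let $B(y,y')=y\log(y/y')-y+y'$.

\begin{lemma}
\label{lem:curv}
At any point of the run, $F$ has a maximizer $\pi$ on $\mP$, unique up to null sets. With $w(x,i)=s\omega(x)+z_i\|A_i(\pi)x\|$, every $\pi'\in\mP$ satisfies
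\[
F(\pi')\le F(\pi)-\E_X\sum_{i\in V}w(X,i)\,B\big(\pi'(i|X),\pi(i|X)\big).
\]
\end{lemma}

Adding the regularizer of one action can raise $\max F$ by $d\lambda$, and the agent can afford this for only about $s$ actions. Yet an adversary that keeps moving the policy may cause many more promotions. The second lemma shows that their net cost stays small.

\begin{lemma}
\label{lem:promo}
On every sample path and at every time, the changes in $\max_{\mP}F$ caused by the promotion steps so far sum to at most $72sd\lambda^4$.
\end{lemma}

\begin{remark}
\normalfont Promoting $i$ places a bonus on its neighbors. This is cheap, because they are rarely played at that moment. If one of them is later promoted at a similar probability, its bonus is withdrawn and $\max F$ falls. In effect, each promoted vertex costs one unit and each such edge refunds $1/k$, which is the objective that defines $\alpha(k,m)$. The distribution $\nu_2$ supplies the degree constraint.
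\end{remark}

\begin{corollary}
\label{cor:upper}
(i) For all $G,d,T,L$, we have $\mR^*(G,d,T,L)=\mO(\rho\log^5(KT))$.
(ii) There is an agent that is not given $L$ and has $\mR_T=\mO\big(\rho(G,d,T,L_T^*)\log^{10}(KT)\big)$ against every adversary.
\end{corollary}

\subsection{Discussion}
Eq.~\eqref{eq:lewis} is the $\ell_1$ case of the change of density of \citet{lewis}. Barriers built from Lewis weights appear in \citet{sidford}, and a log-determinant regularizer was used for linear contextual bandits by \citet{liu}. The distribution $\nu_2$ follows the multiplicative-weights approach to online set cover \citep{cover}. Paying for a change of regularizer with negative regret is in the spirit of \citet{corral}. The refund along edges is, to our knowledge, new.

Our oracle estimator divides by the observation probability averaged over contexts. \citet{wang} divide by its value at $X_t$, and the proof of their Lemma~1 later replaces $X_t$ by an independent copy. We could not justify that replacement, since their estimator depends on $X_t$, and we do not use their bounds.

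Our results concern regret, and we make no claim about running time. We assume exact integration under $\mD$ and exact concave maximization, and tuning $r$ requires an estimate of $\rho$.

\section{The \texttt{FTRL-LGC-C} algorithm}
\label{sec:c}
Suppose that $G$ is a disjoint union of \textbf{C}liques, as in the experiments of \citet{wang}. Then Assumption~\ref{as:oracle} can be dropped. Spreading mass $\min\{|C|,k\}$ evenly over each clique $C$ gives
\begin{equation}
\label{eq:cliques}
\alpha(k,m)\ge\frac12\sum_C\min\{|C|,k\}\qquad(m\ge k).
\end{equation}
Call $C$ \emph{large} if $|C|>k$. Since $s\ge\alpha(k,m)$, there are at most $2s/k$ large cliques, and the other cliques contain at most $2s$ actions. \texttt{FTRL-LGC-C} changes Algorithm~\ref{alg:p} as follows.
\begin{enumerate}
\item Let $U_0$ consist of the actions outside large cliques. Make no promotion steps, and use $\omega+d$ in place of $\omega$ in Eq.~\eqref{eq:psi}.
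\item Let $\nu_0=\nu_1=\nu_2$ be uniform on one representative of each large clique (arbitrary if there is none). Draw the exploration decision independently of $X_t$. Each large clique is then \emph{explored} with a probability $\gamma'\ge\gamma k/s=d/r$.
\item For a large clique $C$, let $Y=X_t\ind\{I_t\in C\}$. The agent knows the law $\mD_C$ of $Y$ given the past, and observes $\ip{Y}{\theta_{i,t}}$ for all $i\in C$. Apply Claim~\ref{cl:kernel} to $\mD_C$ to obtain $\omega_C,\mN_C,\kappa_C$, and put $\mathcal B_C=\mN_C\cup\{x:\omega_C(x)>32\lambda r\}$. For $i\in C$, use
\[
\hat\ell_t(x,i)=
\begin{cases}
\kappa_C(x,Y)\ip{Y}{\theta_{i,t}}&\text{if }x\notin\mathcal B_C,\\
\ind\{C\text{ is explored}\}\,\kappa(x,X_t)\,\ell_t(X_t,i)/\gamma'&\text{if }x\in\mathcal B_C.
\end{cases}
\]
\end{enumerate}

\subsection{Regret analysis for \texttt{FTRL-LGC-C}}
\begin{theorem}
\label{thm:cliques}
If $G$ is a disjoint union of cliques and $\rho<r\le T/6$, then \textup{\texttt{FTRL-LGC-C}} satisfies Eq.~\eqref{eq:upper}. Hence Corollary~\ref{cor:upper} holds for such graphs without the oracle.
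\end{theorem}

The proof is in Appendix~\ref{app:c}. For any other graph, an oracle-free bound follows by partitioning it into cliques and ignoring the edges between them.

\section{Lower bound}
\label{sec:lb}
The lower bound assigns each context to a pair of actions. Their losses are nearly noiseless on their own contexts and noisy elsewhere. The noise must be linear in the context, and it must hide the signal even when the oracle evaluates the same loss vector twice. A binary code of length $\mO(\log K)$ provides both properties, which is where the condition on $d$ enters. The proofs are in Appendix~\ref{app:lb}.

\begin{theorem}
\label{thm:lower}
For every $G$, every $d\ge500\log K$, every $T$, and every $L\in[0,T]$, we have $\mR^*(G,d,T,L)\ge\rho/12000$. This holds with or without the oracle, and with loss vectors that are i.i.d.\ over time.
\end{theorem}

Together with Corollary~\ref{cor:upper}, this gives our main result.

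\begin{corollary}
\label{cor:main}
Let $d\ge500\log K$. For all $G$, $T$, and $L$,
\[
\mR^*(G,d,T,L)=\widetilde\Theta\big(\rho(G,d,T,L)\big).
\]
If $T\ge4d\alpha^3$, then replacing $\alpha(k_r,m_r)$ by $\alpha_{k_r}$ in Definition~\ref{def:rho} does not change $\rho$. If also $L\ge dK$, then $\rho=\sqrt{\alpha_{T/L}\,dL}$.
\end{corollary}

\begin{corollary}
\label{cor:examples}
Let $T\ge d$ and $\rho_0=\sqrt{KdL}+Kd$. Every graph has $\rho=\mO(\rho_0)$ and $\rho=\Omega(\min\{\rho_0,\sqrt{dT}\})$. Moreover, the following rates hold up to absolute constants.
\begin{center}
\normalfont
\begin{tabular}{ll}
\toprule
Graph & $\rho$\\
\midrule
$\alpha$ disjoint cliques of equal size & $\min\{\rho_0,\sqrt{\alpha dT},T\}$\\
complete multipartite, parts of size $\alpha$, $T\ge4d\alpha^3$ & $\min\{\rho_0,\sqrt{\alpha dL}+\sqrt{dT}\}$\\
star & $\min\{\rho_0,d^{1/3}T^{2/3}\}$\\
\bottomrule
\end{tabular}
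\end{center}
\end{corollary}

If $L\le T/K$ and $T\ge dK^2$, then all graphs have $\rho\asymp\rho_0$, so side observations save at most logarithmic factors. If $L=0$ and $K\ge\sqrt{T/d}$, the complete graph has $\rho\asymp\sqrt{dT}$. No regret bound can therefore be polynomial in $\alpha$, $d$, $L$, and $\log(KT)$. Finally, the first two graphs in the table have the same size, independence number, and clique partition number, but different small-loss rates.

\section{Conclusion}
\label{sec:con}
We determined the minimax small-loss regret of adversarial linear graphical contextual bandits for every fixed undirected graph, horizon, and loss level. As the loss of the best policy falls, the effective number of actions grows toward $K$, at a pace set by the sparse induced subgraphs of the feedback graph.

Our characterization does not cover directed or time-varying graphs, dimensions below $500\log K$, or general graphs without the oracle. It would also be useful to reduce the logarithmic factors and to allow an unknown context distribution.

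\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proofs in Section~\ref{sec:p}}
\label{app:p}
We say that $p\in[\varepsilon,1]$ has \emph{level} $l$ if $2^{-l-1}<p\le2^{-l}$. There are at most $1+\lambda/\log2\le2\lambda$ levels.

\subsection{Proof of Claim~\ref{cl:lewis}}
\begin{proof}
The support of $\mD$ spans $\R^d$, so $A\mapsto\E_X\|AX\|$ is a norm on matrices. The weight $h(\pi(i|\cdot))$ lies in $[h(\varepsilon),h(1)]$. Hence the objective in Eq.~\eqref{eq:phi} is bounded at $A=I$ and tends to infinity as $A$ becomes large or singular, uniformly in $\pi$. It is strictly convex in $A$. This gives existence, uniqueness, and compactness.

As a minimum of concave functions, $\Phi_i$ is concave. The minimum is monotone in the weight, and multiplying the weight by $c$ adds $d\log c$, as one sees by rescaling $A$. So $0\le\Phi_i\le d\log(h(1)/h(\varepsilon))\le d\lambda$.

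With $|\det|$ in place of $\det$, the objective takes the same value at an invertible $A$ and at $(A^\top A)^{1/2}$. Thus $A_i$ is a minimizer among all invertible matrices. Differentiating along $(I+\zeta M)A_i$ at $\zeta=0$ gives
\[
\E_X\Big[h(\pi(i|X))\frac{\ip{A_iX}{MA_iX}}{\|A_iX\|}\Big]=\operatorname{tr}M
\]
for every matrix $M$, which is Eq.~\eqref{eq:lewis}.
\end{proof}

\subsection{Proof of Claim~\ref{cl:kernel}}
\begin{proof}
Fix $x$ and $n$. Put $Y_0=x$, and let $Y_1,\dots,Y_n$ be independent copies of $X$. Let $P$ be the orthogonal projection onto the column space of the matrix with rows $Y_0^\top,\dots,Y_n^\top$. Then $x=\sum_{j\ge0}P_{0j}Y_j$ and $\sum_{j\ge0}P_{0j}^2=P_{00}$. On the event $E=\{P_{00}\le1/2\}$, the coefficients $c_j=P_{0j}/(1-P_{00})$ therefore satisfy
\[
x=\sum_{j=1}^nc_jY_j,\qquad \sum_{j=1}^nc_j^2=\frac{P_{00}}{1-P_{00}}\le1 .
\]
Call $x$ \emph{$n$-good} if $\Pr(E)\ge1/2$. If $x$ is itself an independent copy of $X$, exchangeability and $\operatorname{tr}P\le d$ give $\E P_{00}\le d/n$. Two applications of Markov's inequality show that $X$ fails to be $n$-good with probability at most $4d/n$.

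Let $J=\lceil\log_2(4T)\rceil\le2\lambda$, and let $\mN$ consist of the points that are $n$-good for no $n\in\{1,2,4,\dots,2^J\}$. Its probability is at most $d/T$. For $x\in\mN$, put $\omega(x)=2$ and $\kappa(x,\cdot)=0$. For other $x$, take the least such $n$ and put
\[
\omega(x)=2n,\qquad \kappa(x,x')=\frac{n\,\E[c_1\ind_E\mid Y_1=x']}{\Pr(E)} .
\]
Then $|\kappa|\le2n$. By symmetry in $Y_1,\dots,Y_n$, we have $\E_X[\kappa(x,X)X]=\E[\sum_jc_jY_j\mid E]=x$. By Jensen's inequality and symmetry, $\E_X\kappa(x,X)^2\le n^2\E[c_1^2\ind_E]/\Pr(E)^2\le n/\Pr(E)\le2n$. Finally,
\[
\E_X\omega(X)\le2+\sum_{j=1}^J2^{j+1}\frac{4d}{2^{j-1}}=2+16dJ\le33d\lambda .\qedhere
\]
\end{proof}

\subsection{Proof of Claim~\ref{cl:explore}}
\begin{proof}
(i) If $|U|>2s$, then some $v$ has $|N[v]\cap U|>k|U|/(2s)$. Otherwise $y=(2s/|U|)\one_U$ would satisfy $y(N[v])\le k\le m$ for all $v$, and $e(y)=\frac12\sum_vy_v\,y(N(v))<sk$. This would give $\alpha(k,m)>s$.

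Start from $U=V$ and repeatedly delete such a set $N[v]$, until a set $U_0$ of at most $2s$ vertices remains. If any step is made, then $k<2s$, and the number of steps is at most $1+(2s/k)\log K\le2\lambda s/k$. Let $\nu_0$ be uniform on the chosen vertices, or arbitrary if there are none.

(ii) Let $\nu_1$ maximize $\sum_ip_i\log\big(p(N[i])+\gamma\nu(N[i])\big)$ over distributions $\nu$, and put $q_i'=p(N[i])+\gamma\nu_1(N[i])$. The derivative toward the point mass at $v$ is nonpositive, so
\[
\sum_{i\in N[v]}\frac{p_i}{q_i'}\le\sum_{i\in V}\frac{p_i\,\nu_1(N[i])}{q_i'}\le\frac1\gamma .
\]
Thus $y_i=\min\{1,kp_i/q_i'\}$ satisfies $y(N[v])\le m$ for all $v$. Let $y^l$ be the restriction of $y$ to the actions whose $p_i$ has level $l$. Such an action has at most $2q_i'/p_i\le2k/y_i$ neighbors of the same level. Using $y_iy_j\le(y_i^2+y_j^2)/2$, we get $e(y^l)\le k\,y^l(V)$. The feasible vector $y^l/2$ now shows that $y^l(V)/4\le\alpha(k,m)\le s$. Sum over the levels.
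\end{proof}

\subsection{Proof of Lemma~\ref{lem:curv}}
\begin{proof}
The set $\mP$ is closed, bounded, and convex in $L^2(\mD)^K$, and $F$ is concave and upper semicontinuous. So a maximizer $\pi$ exists by weak compactness.

Write $F(\cdot)=\min_{\mathbf A}J(\cdot,\mathbf A)$, where $J$ is obtained by fixing the matrices $\mathbf A=(A_i)_{i\in V}$ in Eq.~\eqref{eq:phi}. Let $\pi^\zeta=\pi+\zeta(\pi'-\pi)$ and $\mathbf A^\zeta=(A_i(\pi^\zeta))_{i\in V}$. As $\zeta\downarrow0$, every limit point of $A_i(\pi^\zeta)$ is a minimizer in Eq.~\eqref{eq:phi} at $\pi$. By Claim~\ref{cl:lewis}, it follows that $\mathbf A^\zeta\to\mathbf A^0$. Also,
\[
0\ge F(\pi^\zeta)-F(\pi)\ge J(\pi^\zeta,\mathbf A^\zeta)-J(\pi,\mathbf A^\zeta).
\]
The derivative $\partial_\zeta J(\pi^\zeta,\mathbf A)$ is jointly continuous in $(\zeta,\mathbf A)$. Dividing by $\zeta$ therefore shows that it is nonpositive at $(0,\mathbf A^0)$. Now $J(\pi',\mathbf A^0)$ is an affine function of $\pi'$ minus $\E_X\sum_iw(X,i)\,\pi'(i|X)\log\pi'(i|X)$. Expanding around $\pi$ gives
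\[
F(\pi')\le J(\pi',\mathbf A^0)\le J(\pi,\mathbf A^0)-\E_X\sum_iw(X,i)B\big(\pi'(i|X),\pi(i|X)\big).
\]
Since $J(\pi,\mathbf A^0)=F(\pi)$, this is the stated inequality, and it implies uniqueness.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:promo}}
\begin{proof}
\emph{One step.} Consider a step at $i$. Let $F,\pi,p,z,a$ be the quantities before it, and $F',\pi',p'$ those after it. For any $u\in\mP$,
\begin{equation}
\label{eq:step}
F'(u)-F(u)=\delta\Phi_i(u)+d\lambda\delta\Big(\sum_{j\in N(i)}(1-z_j)\frac{p_j(u)}{kp_i}-a_ip_i(u)\Big).
\end{equation}
Since $p_i\ge\varepsilon$ and $a_i\le K/\varepsilon$, this is at most $2Kd\lambda\delta/\varepsilon\le\varepsilon^2/8$ in absolute value. So $F(\pi')\ge F(\pi)-\varepsilon^2/4$. Lemma~\ref{lem:curv} with $w\ge2$, followed by the inequalities of Pinsker and Jensen, gives $\|p'-p\|_1^2\le\varepsilon^2/4$. Hence $p_j/2\le p_j'\le2p_j$ for all $j$. Using Eq.~\eqref{eq:step} at $u=\pi'$ and the condition $q_i<kp_i$, we obtain
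\begin{equation}
\label{eq:step2}
\max F'-\max F\le F'(\pi')-F(\pi')\le d\lambda\delta\Big(3-\frac{a_ip_i}2\Big).
\end{equation}

\emph{Refunds.} Give each step the level of its $p_i$. Let $z_j^l$ be $\delta$ times the number of level-$l$ steps made so far at $j$, and let $Z=\sum_lz^l(V)$. Consider a level-$l$ step at $i$. Every earlier level-$l$ step at a neighbor of $i$ added at least $\delta/(2kp_i)$ to $a_i$, so $a_ip_i\ge z^l(N(i))/(2k)$. The current step raises $e(z^l)$ by exactly $\delta z^l(N(i))$. Summing Eq.~\eqref{eq:step2}, the total change is at most
\begin{equation}
\label{eq:total}
d\lambda\Big(3Z-\frac1{4k}\sum_le(z^l)\Big).
\end{equation}

\emph{Degrees.} The quantity $\log\sum_v\exp(z(N[v]\setminus U_0)/m)$ starts at $\log K$. A step at $i$ raises it by at most
\[
(e^{\delta/m}-1)\,\nu_2(N[i])\le\frac{2\delta}m\cdot\frac m{16\lambda s}=\frac\delta{8\lambda s}.
\]
Put $Q=12\lambda+Z/(8\lambda s)\ge24$. Then $z^l(N[v])\le mQ$ for all $l$ and $v$, so $z^l/Q$ is feasible in the definition of $\alpha(k,m)$. Since $\alpha(k,m)\le s$, this yields $e(z^l)/k\ge Qz^l(V)-sQ^2$. There are at most $2\lambda$ levels, and $Z=8\lambda s(Q-12\lambda)$. The bracket in Eq.~\eqref{eq:total} is therefore at most
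\[
3Z-\frac{QZ}4+\frac{\lambda sQ^2}2\le-\frac{QZ}8+\frac{\lambda sQ^2}2=\lambda sQ\Big(12\lambda-\frac Q2\Big)\le72s\lambda^3 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $w_t$ be the weights of Lemma~\ref{lem:curv} at $\pi_t$, and let $S_t=\ip{\hat\ell_t^{\,2}/w_t}{\pi_t}$. Note that $\tilde\pi_t\ge\pi_t/2$.

\emph{Actions with $z_i=1$.} By Eq.~\eqref{eq:lewis},
\[
\E_t\hat\ell_t(x,i)=(A_ix)^\top\E_X\Big[h(\pi_t(i|X))\frac{(A_iX)(A_iX)^\top}{\|A_iX\|}\Big]A_i^{-1}\theta_{i,t}=\ell_t(x,i).
\]
Since $h(\pi_t)/\tilde\pi_t\le4\lambda$, we have $\eta|\hat\ell_t(x,i)|\le4\eta\lambda\|A_ix\|\le w_t(x,i)$. Among these actions only $i=I_t$ can contribute to $S_t$. Put $v=A_iX_t/\|A_iX_t\|$. By $\pi_t\le h(\pi_t)/\lambda$ and Eq.~\eqref{eq:lewis}, the contribution is at most
\[
16\lambda\,\ell_t(X_t,i)^2\,\E_X\Big[h(\pi_t(i|X))\frac{\ip{A_iX}{v}^2}{\|A_iX\|}\Big]\le16\lambda\,\ell_t(X_t,I_t).
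\]

\emph{Actions with $z_i<1$.} The context $\tilde X_t$ is independent of $I_t$, so Claim~\ref{cl:kernel} gives
\[
\E_t\hat\ell_t(x,i)=\ell_t(x,i)\ind\{x\notin\mN\},\qquad \E_t\hat\ell_t(x,i)^2\le\omega(x)/\tilde q_i .
\]
As $i\notin U_0$, we have $\tilde q_i\ge\gamma k/(2\lambda s)\ge\eta/s$, and again $\eta|\hat\ell_t(x,i)|\le w_t(x,i)$. The promotion loop has stopped, so either $q_i\ge kp_i$ or $\tilde q_i\ge\gamma\nu_2(N[i])\ge k/(16\lambda s)$. The sum of $p_i/\tilde q_i$ over actions of the first kind is at most $16\lambda s/k$, by Claim~\ref{cl:explore}(ii) and $\tilde q_i\ge(q_i+\gamma\nu_1(N[i]))/2$. The same bound holds for the second kind because $\sum_ip_i=1$. Using $w_t\ge s\omega$ and adding the promoted actions, we get
\begin{equation}
\label{eq:var}
\E_tS_t\le16\lambda\,\E_t\ell_t(X_t,I_t)+\frac{32\lambda}k .
\end{equation}

\emph{Telescoping.} If $|g|\le w$, then
\[
\sup_{y\ge0}\{-g(y-y')-wB(y,y')\}=wy'\big(e^{-g/w}-1+g/w\big)\le y'g^2/w .
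\]
Apply this pointwise with $g=\eta\hat\ell_t(x,i)$. By Lemma~\ref{lem:curv}, including the estimate $\hat\ell_t$ in $F$ changes $\max F$ by at most $-\eta\ip{\hat\ell_t}{\pi_t}+\eta^2S_t$. Initially, $\max F\le33sd\lambda\log K+2sd\lambda\le9sd\lambda^4$. After round $\tau$, we have $\max F\ge-\eta\sum_{t\le\tau}\ip{\hat\ell_t}u$ for any $u\in\mP$, because $\Psi\ge0$. With Lemma~\ref{lem:promo}, this gives the pathwise bound
\begin{equation}
\label{eq:ftrl}
\sum_{t\le\tau}\ip{\hat\ell_t}{\pi_t-u}\le\frac{81sd\lambda^4}\eta+\eta\sum_{t\le\tau}S_t=2592\lambda^5r+\eta\sum_{t\le\tau}S_t .
\end{equation}

Take $u(i|x)=(1-K\varepsilon)\ind\{\pi^*(x)=i\}+\varepsilon$. We showed that $0\le\ell_t(x,i)-\E_t\hat\ell_t(x,i)\le\ind\{x\in\mN\}$ on the support of $\mD$. Therefore
\[
\E_t\big[\ell_t(X_t,I_t)-\ell_t(X_t,\pi^*(X_t))\big]\le\E_t\ip{\hat\ell_t}{\pi_t-u}+3\gamma+K\varepsilon+\frac dT .
\]
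Over $T$ rounds, the last three terms sum to at most $5r$. The event $\{t\le\tau\}$ is determined before round $t$, so we may sum up to $\tau$ and apply Eqs.~\eqref{eq:var} and~\eqref{eq:ftrl}. The identities $16\lambda\eta=r/(2L_r)$ and $32\lambda\eta T/k=r$ complete the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:upper}}
\begin{proof}
We may assume $\mR_T\ge0$.

(i) If $2\rho>T/6$, every agent has regret at most $T\le12\rho$. Otherwise take $r=2\rho$ and $\tau=T$. The last term of Eq.~\eqref{eq:upper} is at most $\frac r{2L_r}(L+\mR_T)\le\frac r2+\frac{\mR_T}2$. Rearranging gives the bound.

(ii) Write $\rho(L)$ for the critical regret as a function of $L$. We first show that, for $L,L'\in[0,T]$,
\begin{equation}
\label{eq:growth}
\rho(L')\le\rho(L)\max\Big\{1,\sqrt{L'/\max\{L,\rho(L)\}}\Big\}.
\end{equation}
This is trivial if $\rho(L)=T$. Let $f(x,r)=dx\,\alpha(T/x,T^2/(rx))$, so that the inequality defining $\rho(L)$ reads $r^2\le f(L_r,r)$. By Eq.~\eqref{eq:scale}, $f$ is nondecreasing in $x$. Also, $f(x,r)/x$ is nonincreasing in both variables. Take $r\in(\rho(L),T]$, $c=\max\{1,L'/L_r\}$, and $r'=r\sqrt c$. Then $\max\{L',r'\}\le cL_r$, so
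\[
f(\max\{L',r'\},r')\le f(cL_r,r')\le cf(L_r,r)<r'^2 .
\]
Hence $\rho(L')\le r'$. Letting $r\downarrow\rho(L)$ proves Eq.~\eqref{eq:growth}.

Now run epochs $j=0,1,\dots$. Epoch $j$ restarts the algorithm with $L^{(j)}=\min\{2^j,T\}$ and $r=2\rho(L^{(j)})$, or plays arbitrarily if this $r$ exceeds $T/6$. It ends once the loss suffered in it reaches $2^j$. That loss is at most $2L^{(j)}$. By Theorem~\ref{thm:upper}, the expected regret of the epoch against any fixed policy, given the history at its start, is $\mO(\lambda^5\rho(L^{(j)}))$.

Let $\Lambda\le T$ be the total loss of the agent, so that $\E\Lambda=L_T^*+\mR_T$. Epoch $j$ starts only if $2^j\le1+\Lambda$. Put $\rho^*=\rho(L_T^*)\ge1$. Eq.~\eqref{eq:growth} and Jensen's inequality give
\[
\mR_T\le\mO(\lambda^5\rho^*)\bigg(\lambda+\sqrt{\frac{1+L_T^*+\mR_T}{\max\{L_T^*,\rho^*\}}}\bigg)=\mO\big(\lambda^6\rho^*+\lambda^5\sqrt{\rho^*\mR_T}\big).
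\]
Thus $\mR_T=\mO(\lambda^{10}\rho^*)$.
\end{proof}

\section{Proofs in Section~\ref{sec:c}}
\label{app:c}
\subsection{Proof of Theorem~\ref{thm:cliques}}
\begin{proof}
We follow the proof of Theorem~\ref{thm:upper}. Now $w_t(x,i)\ge s(\omega(x)+d)$. The initial value of $\max F$ is at most $35sd\lambda^2$, and there are no promotion steps. Actions in $U_0$ are treated as before.

Let $i$ belong to a large clique $C$. The estimator is unbiased, except that it vanishes for $x\in\mathcal B_C\cap\mN$. For $x\notin\mathcal B_C$ we have $\eta|\hat\ell_t(x,i)|\le32\eta\lambda r=sd$. For $x\in\mathcal B_C$ we have $\eta|\hat\ell_t(x,i)|\le\eta r\omega(x)/d\le s\omega(x)$. So Eq.~\eqref{eq:ftrl} still holds.

By Claim~\ref{cl:kernel} and Markov's inequality, $\mD_C(\mathcal B_C)\le d/T+33d/(32r)\le3d/r$. As measures, $\pi_t(C|x)\mD(dx)\le2\mD_C(dx)$. The contribution of $C$ to $\E_tS_t$ is therefore at most
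\[
2\int\frac{\omega_C(x)}{sd}\,\mD_C(dx)+\frac{2\mD_C(\mathcal B_C)}{s\gamma'}\le\frac{66\lambda+6}s\le\frac{69\lambda}s .
\]
There are at most $2s/k$ large cliques, so Eq.~\eqref{eq:var} holds with $138$ in place of $32$. This adds less than $4r$ to the final bound, which remains within Eq.~\eqref{eq:upper}.
\end{proof}

\section{Proofs in Section~\ref{sec:lb}}
\label{app:lb}
\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix $0<r<\rho$ and write $k,m,s$ for $k_r,m_r,s_r$, so that $s\le\alpha(k,m)$. It suffices to prove a lower bound of $r/12000$ for agents that have the oracle.

\emph{Pairs of actions.} There is $z\in[0,1]^V$, with total mass $Z$, such that
\[
Z\ge\max\{2,s\},\qquad e(z)\le kZ,\qquad z(N[v])\le2m\ \text{ for all }v .
\]
Indeed, a maximizer for $\alpha(k,m)$ works if its mass is at least $2$. Otherwise $s<2$, and the indicator of any two vertices works.

Sort the actions by decreasing $z_i$, and pair the first with the second, the third with the fourth, and so on. Give each pair $g$ the weight $\min_{i\in g}z_i$, and discard pairs of weight zero. The total weight is at least $(Z-1)/2\ge Z/4$. Normalizing gives a distribution $\mu$ on pairs with $\mu_g\le4z_i/Z$ for $i\in g$. Let $W(v)$ be the $\mu$-mass of the pairs that meet $N[v]$. Then $W(v)\le4z(N[v])/Z$, and
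\begin{equation}
\label{eq:pairs}
\mu_g\le\frac4s,\qquad W(v)\le\frac{8m}s,\qquad \sum_g\mu_g\sum_{v\in g}W(v)\le\frac{16(Z+2e(z))}{Z^2}\le\frac{48k}s .
\end{equation}

\emph{Contexts.} Let $b=\lceil224\log K\rceil\le d/2$. There are $K+1$ words in $\{0,1\}^b$ with the following property. For any three of them, $\xi,\xi',\xi''$, the pair $(\xi_j\oplus\xi_j',\,\xi_j\oplus\xi_j'')$ takes each of its four values for at least $b/8$ indices $j$. Indeed, by Hoeffding's inequality, random words fail with probability at most $4(K+1)^3e^{-b/32}<1$. In particular, any two words differ in at least $b/4$ places. Give each pair $g$ its own word $\xi_g$.

A context is $(\xi_g,\mathbf e_c)\in\R^{b+n}$, where $g\sim\mu$, the index $c$ is independent and uniform on $\{1,\dots,n\}$, and $\mathbf e_c$ is a standard basis vector. If the words in use have affine dimension $b_0\le b$, the contexts span a space of dimension $b_0+n$. Take $n=d-b_0\ge d/2$ and identify this space with $\R^d$. We write a context as a \emph{cell} $(g,c)$, and write $X_t=(g_t,c_t)$ and $\tilde X_t=(\tilde g_t,\tilde c_t)$. Every function of $c$, and every affine function of $\xi_g$, is linear in the context.

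\emph{Losses.} Let $\beta=L/(4T)$ and $\Delta=r/(1000T)$. Before the game, draw $\sigma_{g,c}$ independently and uniformly from the three-element set $g\cup\{0\}$, where $0$ is not an action. Unpaired actions always have loss $1$. Given $\sigma$, the loss function of an action $i\in g$ is drawn independently across rounds and actions:
\begin{itemize}
\item with probability $1/2$, it is $(g',c)\mapsto\xi_{g,j}\oplus\xi_{g',j}$, for a uniformly random index $j$;
\item with probability $1/2$, it is $(g',c)\mapsto y_c$, where the $y_c$ are independent Bernoulli variables with means $\beta+\Delta\ind\{\sigma_{g,c}=i\}$.
\end{itemize}
These functions are linear and take values in $\{0,1\}$. In cell $(g,c)$, an action $i\in g$ has mean loss $(\beta+\Delta\ind\{\sigma_{g,c}=i\})/2$. Every action outside $g$ has mean loss at least $\beta/2+1/8$. Hence $L_T^*=L/8$ for every $\sigma$.

Let $\bar\mR$ be the regret averaged over $\sigma$. We may assume $\bar\mR\le r/8$, since otherwise we are done. Then the expected number of rounds with $I_t\notin g_t$ is at most $r$. By Eq.~\eqref{eq:pairs} and $mr=kT$,
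\begin{equation}
\label{eq:budget}
\E\sum_{t=1}^TW(I_t)\le\frac{48kT}s+\frac{8mr}s=\frac{56kT}s=\frac{56dT^2}{r^2}.
\end{equation}

\emph{Information.} Fix a cell $(g,c)$ and $i\in g$. Let $P_0$ and $P_i$ be the joint laws of the history and the other coordinates of $\sigma$, given $\sigma_{g,c}=0$ and $\sigma_{g,c}=i$ respectively. Apply the chain rule to $\mathrm{KL}(P_0\|P_i)$, conditioning in round $t$ on $X_t$, $I_t$, and $\tilde X_t$. Only the observation $(\ell_t(X_t,i),\ell_t(\tilde X_t,i))\in\{0,1\}^2$ contributes, and only if $i\in N[I_t]$ and $c\in\{c_t,\tilde c_t\}$. There are two cases.

First, suppose that $g,g_t,\tilde g_t$ are not all distinct. By data processing, the contribution is at most the divergence between Bernoulli laws with means $\beta$ and $\beta+\Delta$. This is at most $2\Delta^2/(\beta+\Delta)$, because $\beta+\Delta\le1/2$. By Eq.~\eqref{eq:pairs}, this case occurs together with $c\in\{c_t,\tilde c_t\}$ with probability at most $(12/s)(2/n)$. Since $sd=r^2/L_r$ and $\beta+\Delta\ge L_r/(1000T)$, these rounds contribute in total at most
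\[
\frac{96T\Delta^2}{sd(\beta+\Delta)}\le0.096 .
\]

Second, suppose that $g,g_t,\tilde g_t$ are distinct. By the choice of the words, each of the four outcomes has probability at least $1/16$ under both laws. The two laws are within total variation distance $\Delta/2$. Bounding the divergence by the $\chi^2$ divergence, the contribution is at most $16\cdot2(\Delta/2)^2=8\Delta^2$.

Let $M_{g,c}$ count the rounds in which $g$ meets $N[I_t]$ and $c\in\{c_t,\tilde c_t\}$. Its mean under $P_0$ is at most three times its unconditional mean. So, for both $i\in g$,
\[
\mathrm{KL}(P_0\|P_i)\le D_{g,c}:=0.096+24\Delta^2\,\E M_{g,c}.
\]
By Eq.~\eqref{eq:budget}, $\sum_{g,c}\frac{\mu_g}n\E M_{g,c}\le\frac2n\E\sum_tW(I_t)\le224T^2/r^2$. Consequently,
\begin{equation}
\label{eq:kl}
\sum_{g,c}\frac{\mu_g}nD_{g,c}\le0.096+\frac{24\cdot224}{10^6}<\frac18 .
\end{equation}

\emph{Regret.} Let $g=\{i,i'\}$. Let $f_i\in[0,1]$ be the average over $t$ of the probability, given the history before round $t$, that the agent would play $i$ in cell $(g,c)$. Define $f_{i'}$ likewise, so that $f_i+f_{i'}\le1$. Under $P_i$, every action other than $i'$ has gap at least $\Delta/2$ in this cell. The regret incurred in the cell is then at least $\frac{\mu_g}n\frac{T\Delta}2\E_{P_i}[1-f_{i'}]$. Comparing with $P_0$ by Pinsker's inequality gives
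\[
\E_{P_i}[1-f_{i'}]+\E_{P_{i'}}[1-f_i]\ge1-\sqrt{2D_{g,c}} .
\]
Each value of $\sigma_{g,c}$ has probability $1/3$, and all gaps are nonnegative. Summing over cells and using Jensen's inequality with Eq.~\eqref{eq:kl}, we conclude that
\[
\bar\mR\ge\frac{T\Delta}6\Big(1-\frac12\Big)=\frac r{12000}.
\]
Some fixed $\sigma$ gives at least this regret, and its loss vectors are i.i.d.\ over time.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:main} and~\ref{cor:examples}}
\begin{proof}[Proof of Corollary~\ref{cor:main}]
The first statement combines Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}. For the second, $\alpha(k_r,m_r)\le\alpha_{k_r}$ always holds. Conversely, let $T\ge4d\alpha^3$ and $s_r\le\alpha_{k_r}$. Since $\alpha_{k_r}\le k_r\alpha$, we get $r^2\le\alpha dT$, and so $T/r\ge2\alpha$. Hence $m_r\ge2k_r\alpha\ge2\alpha_{k_r}$. By Remark~\ref{rem:alpha}, $\alpha_{k_r}$ is attained by a set of at most $2\alpha_{k_r}$ vertices. This set satisfies the degree constraint, so $\alpha(k_r,m_r)=\alpha_{k_r}\ge s_r$.

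Now let $L\ge dK$ as well. For $r>L$ we have $s_r>K\ge\alpha_{k_r}$. For $r\le L$, the condition $s_r\le\alpha_{k_r}$ reads $r\le\sqrt{\alpha_{T/L}\,dL}$, and this threshold is at most $L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
We have $s_{r/c}\le s_r/c$ for $c\ge1$. So it suffices to know $\alpha(k,m)$ up to constants, for $m\ge k\ge1$. For every graph, a constant vector of mass $\min\{K,k\}$ shows that $\frac12\min\{K,k\}\le\alpha(k,m)\le K$.

For equal cliques, Eq.~\eqref{eq:cliques} and Remark~\ref{rem:alpha} give $\alpha(k,m)\asymp\min\{K,\alpha k\}$. In a complete multipartite graph, a set of maximum degree at most $k$ either lies in one part or has at most $2k$ vertices. Thus $\alpha_k\asymp\min\{K,\alpha+k\}$, and the preceding proof lets us use $\alpha_k$ when $T\ge4d\alpha^3$. In a star, the leaves are independent and carry mass at most $m$, so $\alpha(k,m)\asymp\min\{K,m\}$.

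For a constant $a$, the condition $s_r\le a$ means $r\le\max\{\sqrt{adL},ad\}$, and the condition $s_r\le ak_r$ means $r\le\sqrt{adT}$. The condition $s_r\le m_r$ means $r\le d^{1/3}T^{2/3}$. These give the stated rates, using $\alpha d\le\sqrt{dT}$ in the multipartite case.
\end{proof}

\end{document}
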